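# Order log⁴ n Wrong Rotations Are Necessary and Sufficient to Break the Graph Connection Laplacian on a Jigsaw Puzzle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph connection Laplacian algorithm orients the pieces of a square jigsaw puzzle by rounding an eigenvector built from the relative rotations of neighboring pieces. We ask how much damage $k$ wrong relative rotations can cause. On a square grid of $n$ pieces, the worst-case number of misoriented pieces is $\exp(\Theta(\min\{k^{1/4},\log n\}))$. In particular, order $\log^4 n$ wrong rotations can turn almost half of the picture upside down, and no smaller order can. The eigenvector may lose all correlation with the truth once $k\gg\log n$, so the guarantee cannot come from closeness in norm. We instead control its phases by loop-erased random walks. If false edges between non-neighboring pieces are allowed, the critical order drops to $\log n$.

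## 1. Introduction

A square jigsaw puzzle is an image cut into equal square pieces, which are then rotated and possibly shuffled. Huroyan, Lerman and Wu [8] proposed recovering the rotations with the graph connection Laplacian (GCL). One measures the relative rotation of each pair of neighbors, computes a leading eigenvector of the resulting matrix, and rounds its entries to multiples of $90^\circ$. When the locations are known (a type 3 puzzle), the underlying graph is the grid.

Some measurements will be wrong, because neighboring pieces need not look alike along their common side. Exact least squares confines the effect of $k$ wrong measurements to $O(k^2)$ pieces. In this paper we find the corresponding law for the eigenvector. To our knowledge, this question has not been considered before.

### 1.1 Previous Work

The eigenvector method for angular synchronization is due to Singer [21], and the GCL was developed by Singer and Wu [22]. It remains in use for puzzles [17]. Building on El Karoui and Wu [5], the authors of [8] proved a perturbation theorem for their algorithm. It requires wrong edges to have very small weights, and it is uninformative when one wrong edge has unit weight.

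Bandeira et al. [2] proved a Cheeger inequality for the GCL, from which Iwen et al. [9] derived deterministic error bounds. Filbir et al. [6, Corollary 3.2] obtained a better dependence on the spectral gap $\tau$ of the graph. With $k$ wrong edges, these bounds on the total squared error are at least of order $k/\tau$. The grid has $\tau\asymp1/n$, so they are trivial already for $k=1$.

For random errors on complete or random graphs, see Romanov and Gavish [19] and Ling [15]. Abbe et al. [1] studied which recovery is possible on grids under random errors. Lerman and Shi [14] handled adversarial errors by message passing. Chierichetti et al. [3] showed how an adversary defeats a spectral method on the complete graph by planting a spurious eigenvalue.

### 1.2 Our Contribution

We prove two matching results.

* With $k$ wrong edges, the eigenvector has nearly correct phases at all pieces farther than $\exp(Ck^{1/4})$ from these edges, whatever the size of the puzzle (Theorem 3.1).
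* With $O(\log^4m)$ wrong edges, an adversary can turn almost all of an $m\times m$ block upside down (Theorem 4.1).

The exponent has the following informal explanation. An inconsistent 4-loop absorbs the random walk associated with the GCL. Sparse absorbers can form a wall that narrows toward a small window, and the few edges of the window then decide the relative orientation of the two sides. The wall must attenuate by a power of $m$. This costs $\log^3m$ absorbers at each of $\log m$ scales. The harder part is to show that no cheaper mechanism exists.

### 1.3 Structure of This Paper

§2 describes the setting and collects standard tools. §3 proves the robustness theorem and §4 gives the matching construction. §5 treats false edges, which arise when the pieces are also shuffled. §6 discusses the scope of the results.

## 2. Mathematical Formulation and Notation

### 2.1 Setting and Notation

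Let $\Gamma\subset\mathbb Z^2$ be the $L\times L$ grid, $n=L^2$, and $\mathbb Z_4=\{\pm1,\pm i\}$. Piece $x$ has an unknown orientation $g_x\in\mathbb Z_4$. Each edge carries a measurement $R_{xy}=\overline{R_{yx}}\in\mathbb Z_4$, and it is *wrong* if $R_{xy}\ne g_x\bar g_y$. Let $S$ have entries $R_{xy}$ on edges and zero elsewhere, and let $D$ be the degree matrix.

The *GCL algorithm* has three steps:

1. Compute an eigenvector $v$ for the largest eigenvalue of $D^{-1}S$.
2. Multiply $v$ by a unit scalar so that $\sum_{x:v(x)\neq0}(v(x)/|v(x)|)^4\ge0$.
3. Return an element $\hat g_x\in\mathbb Z_4$ nearest to each $v(x)$.

After identifying $\mathbb C$ with $\mathbb R^2$, this is Algorithm 1 of [8] with unit weights and the eigenvectors $v,iv$. Step 2 fixes the global phase, for which some convention is needed even on clean data.

The number of *misoriented* pieces is $\min_{\zeta\in\mathbb Z_4}\#\{x:\hat g_x\ne\zeta g_x\}$. Let $M(n,k)$ be its maximum over all inputs with at most $k$ wrong edges and all ways of breaking ties.

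We absorb $g$ by setting $\omega_{xy}=\bar g_xR_{xy}g_y$ and replacing $v(x)$ by $\bar g_xv(x)$. Thus $g\equiv1$ from now on, and wrong edges are those with $\omega\neq1$. Let $A_\omega$ be the adjacency matrix with entries $\omega_{xy}$, and put
$$\mathcal E_\omega(f)=\sum_{\{x,y\}}|f(x)-\omega_{xy}f(y)|^2 .$$
We omit $\omega$ when $\omega\equiv1$, and write $\mathcal E_\omega(f;U)$ for the sum over edges inside $U$. With $\lambda=\min_f\mathcal E_\omega(f)/\langle f,Df\rangle$, the top eigenvectors are the nonzero null vectors of
$$H=(1-\lambda)D-A_\omega\succeq0 .$$

Distances are in the maximum norm, and $Q(x,\ell)=\{y\in\mathbb Z^2:|y-x|\le\ell\}$. We write $H_U$ for the principal submatrix of $H$ on $U$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A *sector* is a closed sector of $\mathbb C$ with apex $0$.

**Lemma 2.1.** *Suppose that, outside a set $X$ with $|X|\le n/10$, the entries of $v$ are nonzero and lie in a sector of angle $1/100$. Then at most $|X|$ pieces are misoriented.*

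*Proof.* Let $\theta$ be the direction of the axis of the sector. The sum in step 2, divided by $n$, is within $1/50+1/5<1/2$ of $e^{4i\theta}$. Hence $\theta$ is within $\pi/24$ of a multiple of $\pi/2$, and all entries outside $X$ round to the same element. ∎

### 2.2 Standard Tools

For finite $U\subset\mathbb Z^2$, let $G_U^\omega=((4-A_\omega)_U)^{-1}$, extended by zero outside $U$. Expanding in walks gives $|G_U^\omega|\le G_U$ entrywise. We use the following facts about simple random walk; see [13].

**(F1)** Let $U$ be a rectangle with sides in $[\ell,20\ell]$, where $\ell\ge2$. Then $G_U(x,y)\le C\log\ell$. Both $\|G_U\|$ and the expected exit time are at most $C\ell^2$. Moreover, $|f(x)-f(y)|^2\le C\mathcal E(f;U)\log\ell$ on $U$. From any vertex of $U$, the walk hits any other before leaving $U$ with probability at least $c\ell^{-6}$.

For the last assertion, the killed continuous-time kernel at time $C\ell^2$ is a product of two one-dimensional kernels. Each is dominated by its first sine mode and is at least $c\ell^{-3}$.

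**(F2)** (Harnack inequality.) A positive harmonic function on $Q(x,2\ell)$ varies by at most a factor $C$ on $Q(x,\ell)$. Also, $G_{Q(y,\ell)}(x,y)\ge c$ for $|x-y|\le4\ell/5$.

**(F3)** (Beurling estimate [11].) Let $\eta$ be a path from $z$ to the complement of $Q(z,s)$. From a neighbor of $z$, the walk reaches distance $s$ from $z$ before hitting $\eta$ with probability at most $Cs^{-1/2}$.

**(F4)** The cutoff $\chi_{z,\ell}(x)=\min\{1,2\log(1+|x-z|)/\log\ell\}$ vanishes at $z$, equals $1$ when $|x-z|\geq\sqrt\ell$, and has $\mathcal E(\chi_{z,\ell})\le C/\log\ell$. The energy of a minimum of functions is at most the sum of their energies.

We also use two facts from linear algebra. A real positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, which is entrywise positive if the matrix is irreducible. If an invertible principal block is eliminated from $H\succeq0$, the Schur complement is positive semidefinite, and restriction is a bijection between the two null spaces.

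### 2.3 A Challenge for Perturbation Arguments

A *trap* at a vertex $z$ consists of setting $\omega=-1$ on the two vertical edges at $z$. Suppose a rectangle $U$ as in (F1) contains $Q(z,1)$, and the other edges of $Q(z,1)$ have $\omega=1$. The product of $\omega$ around a 4-loop at $z$ is $-1$, so $|f(z)|^2\le\mathcal E_\omega(f;U)$. Since $\mathcal E(|f|;U)\le\mathcal E_\omega(f;U)$, (F1) gives
$$\sum_{x\in U}|f(x)|^2\le C\ell^2\log\ell\;\mathcal E_\omega(f;U).\tag{1}$$
This is the scaling familiar from small holes in a planar domain [18].

Place about $k/2$ traps on a regular mesh outside a square of side $\beta L$, with $k$ polylogarithmic in $n$. A test function in the square gives $\lambda\le C/(\beta^2n)$. By (1), the fraction of $\|v\|^2$ outside the square is at most $C\log n/(\beta^2k)$. Taking $\beta=(\log n/k)^{1/4}$ shows that $v$ can be asymptotically orthogonal to the truth once $k/\log n\to\infty$. We therefore need to control the phase of $v$ even where its modulus is very small.

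## 3. Robustness of the GCL Algorithm

Our first theorem bounds the range of influence of the wrong edges. It allows arbitrary values $|\omega_{xy}|=1$, so it also applies to angular synchronization.

**Theorem 3.1.** *Suppose that exactly $k\ge1$ edges are wrong, and let $v$ be any top eigenvector. At the vertices farther than $\exp(Ck^{1/4})$ from all wrong edges, the entries of $v$ are nonzero and lie in a common sector of angle $1/100$.*

We cut the grid into cells and show that each cell acts on its boundary almost as a positive kernel. A complex version of the Perron–Frobenius theorem then combines the cells.

### 3.1 Three Lemmas

The first lemma shows that a wrong edge contributes a phase only when a self-avoiding path uses it. The expansion is known [12, §3]; see also [7, Chapter 4] and, for connection Laplacians and loop-erased walks, [10].

For a self-avoiding path $\eta=(\eta_0,\dots,\eta_l)$ in $U$, put
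$$\omega(\eta)=\prod_{j<l}\omega_{\eta_j\eta_{j+1}},\qquad F_U^\omega(\eta)=\prod_{j=0}^lG^\omega_{U\setminus\{\eta_0,\dots,\eta_{j-1}\}}(\eta_j,\eta_j).$$

**Lemma 3.2.** *We have $G_U^\omega(x,y)=\sum_\eta\omega(\eta)F_U^\omega(\eta)$, summed over self-avoiding paths from $x$ to $y$ in $U$. The weight $F_U^\omega(\eta)$ is invariant under reversal, and*
$$0<F_U^\omega(\eta)\le F_U(\eta).$$
*If $Z$ contains the endpoints of all wrong edges and $\eta$ avoids $Z$, then $F_U^\omega(\eta)\ge F_{U\setminus Z}(\eta)$.*

*Proof.* For $y\neq x$, splitting a walk at its last visit to $x$ gives
$$G_U^\omega(x,y)=G_U^\omega(x,x)\sum_{x'\sim x}\omega_{xx'}G^\omega_{U\setminus\{x\}}(x',y).$$
Iteration proves the expansion. By Cramer's rule, $F_U^\omega(\eta)$ is the ratio of the principal minors of $4-A_\omega$ on $U\setminus\eta$ and on $U$. It is therefore positive and invariant under reversal. The upper bound follows from $|G^\omega|\le G$.

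Finally, $G_U^\omega(x,x)$ is the maximum of $2\operatorname{Re}f(x)-\mathcal E_\omega(f)$ over $f$ supported in $U$. Thus $G_U^\omega(x,x)\ge G^\omega_{U\setminus Z}(x,x)=G_{U\setminus Z}(x,x)$. Apply this to each factor. ∎

The second lemma limits the attenuation that a few absorbers can cause. It uses Moser's logarithmic energy estimate [16].

**Lemma 3.3.** *Let $\ell\ge C$, and let $u>0$ satisfy $(4-A)u\ge0$ at all but $\nu\le\ell^{1/4}$ vertices of $Q(w,2\ell)$. There is a number $a$ such that*
$$|\log u-a|\le C\sqrt{1+\nu/\log\ell}$$
*on at least nine tenths of $Q(w,\ell)$.*

*Proof.* Take a cutoff of bounded energy that equals $1$ on $Q(w,\ell)$ and is supported in $Q(w,2\ell)$. Let $\chi$ be its minimum with the functions $\chi_{z,\ell}$ at the exceptional vertices. Then $\mathcal E(\chi)\le C(1+\nu/\log\ell)$. Summation by parts gives
$$0\le\Big\langle\frac{\chi^2}u,(4-A)u\Big\rangle=\mathcal E(\chi)-\sum_{\{x,y\}}\Big(\chi(x)\sqrt{\tfrac{u(y)}{u(x)}}-\chi(y)\sqrt{\tfrac{u(x)}{u(y)}}\Big)^2 .$$
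Call a row or column of $Q(w,\ell)$ *clean* if $\chi=1$ on it. All but $O(\ell^{3/4})$ are clean. Since $|2\sinh(t/2)|\ge|t|$, the sum of $|\log u(x)-\log u(y)|^2$ over the edges of clean rows and columns is at most $\mathcal E(\chi)$.

Let $X,Y$ be independent uniform crossings of clean rows and clean columns. Join them along the row of $X$ and the column of $Y$. Each edge is used with probability $O(1/\ell)$, so Cauchy–Schwarz gives $\mathbb E|\log u(X)-\log u(Y)|\le C\sqrt{\mathcal E(\chi)}$. Fix a suitable $Y$ and apply Markov's inequality. ∎

The third lemma is in the spirit of complex Perron–Frobenius theory [20]. Its bound depends neither on the size of the matrix nor on a spectral gap.

**Lemma 3.4.** *Let $T=\Delta-N-E$, where $\Delta$ is real diagonal, $N$ is symmetric, entrywise nonnegative and irreducible, and $E$ is Hermitian. Suppose that nonnegative vectors $h_1,\dots,h_p$ and $\gamma>0$ satisfy $\pi p\gamma\le1$ and*
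$$N(a,b)\ge\sum_jh_j(a)h_j(b),\qquad|E(a,b)|\le\gamma\sum_jh_j(a)h_j(b).$$
*Then the smallest eigenvalue of $T$ is simple, and the entries of its eigenvector are nonzero and lie in a sector of angle $\pi p\gamma$.*

*Proof.* Let $T_\tau=\Delta-N-\tau E$ for $0\le\tau\le1$. Call an eigenvector $f$ of $T_\tau$ *narrow* if its entries lie in a sector of angle $\pi/2$. We first show that a narrow eigenvector has no zero entry and lies in a sector of angle $\pi p\gamma$.

Rotate $f$ so that its arguments lie in $[-\pi/4,\pi/4]$. Since $|E|\le\gamma N$ and $\gamma<1/2$, each term $(N+\tau E)(a,b)f(b)$ has nonnegative real part. The real part is positive if $N(a,b)f(b)\ne0$. Hence $f(a)=0$ would force $f$ to vanish at all $N$-neighbors of $a$, and then everywhere.

We may thus write $f=|f|e^{i\theta}$. Define measures $\mu_j=|f|h_j$, and let $\bar\theta_j$ be the average of $\theta$ under $\mu_j$ when $\mu_j\neq0$. Fix $\vartheta$ strictly between $\min\theta$ and $\max\theta$, and set $U=\{\theta>\vartheta\}$. The sum $\sum_{a\in U}\overline{f(a)}(T_\tau f)(a)$ is real, and so is the contribution of the pairs inside $U$. Taking imaginary parts gives
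$$0<\sum_{a\in U,\,b\notin U}N(a,b)|f(a)f(b)|\sin(\theta_a-\theta_b)\le\gamma\sum_j\mu_j(U)\mu_j(U^c).$$
Let $\theta_j^+$ and $\theta_j^-$ be the $\mu_j$-averages of $\theta$ on $U$ and on $U^c$. The middle expression is at least
$$\frac2\pi\sum_j\mu_j(U)\mu_j(U^c)(\theta_j^+-\theta_j^-).$$
So some $j$ with $\mu_j(U)\mu_j(U^c)>0$ has $\theta_j^+-\theta_j^-\le\pi\gamma/2$. Both $\vartheta$ and $\bar\theta_j$ lie in $[\theta_j^-,\theta_j^+]$, whence $|\vartheta-\bar\theta_j|\le\pi\gamma/2$. Therefore $p$ intervals of length $\pi\gamma$ cover $(\min\theta,\max\theta)$, as claimed.

Narrowness is consequently both open and closed among pairs $(\tau,f)$ with $f$ an eigenvector of $T_\tau$. The nonzero vectors of a complex eigenspace of dimension at least two form a connected set, and one of them has a zero entry. So an eigenvalue with a narrow eigenvector is simple.

Consider the set of $\tau$ for which the smallest eigenvalue has a narrow eigenvector. It contains $0$ by the Perron–Frobenius theorem. It is closed by compactness, and open by continuity of eigenvectors of simple eigenvalues. Hence it contains $1$. ∎

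### 3.2 Proof of Theorem 3.1

Let $K$ be a large absolute constant and $t=\lceil Kk^{1/4}\rceil$. Then $t\ge K$ and $k\le t^4/K^4$. If $n\le2^{41t}$, the statement is vacuous for a suitable $C$. Assume that $n>2^{41t}$. There are five steps.

**Step I: Removing the boundary.** Join four reflected copies of $\Gamma$ into a torus of side $2L$, with $\omega=1$ on the joining edges. Extend $v$ and $q(x)=\lambda D_{xx}$ by reflection. For the rest of this proof, $H=4-A_\omega-q$ acts on the torus.

Its quadratic form is the sum of the four original forms and the terms $|f(x)-f(y)|^2$ on the joining edges. Thus $H\succeq0$ and $Hv=0$. The constant test function gives $\lambda\le2k/n$, so $0\le q\le2^{-40t}$. Let $Z$ be the set of endpoints of wrong edges on the torus. Then $|Z|\le8k$.

**Step II: Choosing the cells.** Let $Y\subset[0,2L)$ be the multiset of both coordinates of all points of $Z$. Put $\kappa=1+16k/t\le t^3$, and call a dyadic interval *heavy* if it contains more than $\kappa$ elements of $Y$.

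The minimal heavy intervals are disjoint, so there are fewer than $t$ of them. They are the leaves of the tree of heavy intervals, so fewer than $t$ intervals have two heavy halves. We can therefore choose $r\in\{2^t,\dots,2^{2t-1}\}$ such that every dyadic interval of length $2r$ has a half $I$ that is not heavy.

The middle half of such an $I$ contains an integer $\xi$ with
$$\#\{y\in Y:|y-\xi|\le\rho\}\le40\kappa\rho/r\qquad(1\le\rho\le r/4).$$
Indeed, each failing $\xi$ is the center of a violating interval contained in $I$. Choose disjoint violating intervals whose triples cover all failing points. Their radii sum to less than $r/40$, so fewer than $7r/40$ of the $r/2$ candidates fail.

Choose one such $\xi$ in each dyadic interval of length $2r$ contained in $[0,2L)$. The *skeleton* is the union of the rows and columns with these coordinates. Its complement consists of rectangular *cells* with sides in $[r/2,6r]$.

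Fix a cell $B$, and let $\delta(x)$ be the distance from $x$ to its complement. Then
$$\#\{z\in Z\cap B:\delta(z)\le\rho\}\le160\kappa\rho/r\qquad(1\le\rho\le r/4).\tag{2}$$
Put $s=\lfloor r/(1000\kappa)\rfloor\ge r^{9/10}$. By (2), every $z\in Z\cap B$ has $\delta(z)>4s$.

Let $\Lambda=\{\delta=s\}$, and let $h(x)$ be the probability that the walk from $x$ hits $\Lambda$ before leaving $B$. By (F1) and the strong Markov property,
$$h(x)\ge cr^{-6},\qquad G_B(x,w)\le Ch(x)\log r\qquad\text{if }\delta(x)=1,\ \delta(w)\ge s.\tag{3}$$
For $\delta(x)=\delta(y)=1$, define
$$N_B(x,y)=\sum_{\eta:x\to y,\ \eta\cap Z=\emptyset}F_B^\omega(\eta),\qquad E_B(x,y)=H_B^{-1}(x,y)-N_B(x,y).$$
Here $H_B$ is positive definite because $q\le r^{-20}$ and $\|G_B^\omega\|\le Cr^2$. By Lemma 3.2, $N_B$ is nonnegative and symmetric, so $E_B$ is Hermitian.

**Step III: Paths through wrong edges.** We prove that
$$|E_B(x,y)|\le r^{-2/5}h(x)h(y).\tag{4}$$
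Fix $z\in Z\cap B$. Splitting a self-avoiding path at $z$ gives
$$\sum_{\eta:x\to y,\ z\in\eta}F_B(\eta)=\sum_{\eta':x\to z}F_B(\eta')\sum_{z'\sim z}G_{B\setminus\eta'}(z',y).$$
On $Q(z,s)$, the function $G_{B\setminus\eta'}(\cdot,y)$ vanishes on $\eta'$, is harmonic elsewhere, and is at most $Ch(y)\log r$ by (3). Thus (F3) bounds the inner sum by $Cs^{-1/2}h(y)\log r$. The weights $F_B(\eta')$ sum to $G_B(x,z)\le Ch(x)\log r$.

The resolvent identity gives $\|H_B^{-1}-G_B^\omega\|\le Cr^{-16}$. Summing over $z$ and using Lemma 3.2, we obtain
$$|E_B(x,y)|\le Cks^{-1/2}(\log r)^2h(x)h(y)+Cr^{-16}.$$
Since $k\le t^4$, $r\ge2^t$, $s\geq r^{9/10}$ and $h\ge cr^{-6}$, this proves (4) for large $K$.

**Step IV: Paths around wrong edges.** We prove that
$$N_B(x,y)\ge r^{-1/10}h(x)h(y).\tag{5}$$
A walk from $x$ or $y$ meets no point of $Z$ before reaching $\Lambda$. Lemma 3.2, the strong Markov property and symmetry therefore give
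$$N_B(x,y)\ge G_{B\setminus Z}(x,y)\ge h(x)h(y)\min_{w,w'\in\Lambda}G_{B\setminus Z}(w',w).$$
Fix $w,w'\in\Lambda$. If $|w-w'|\le3s/4$, then $G_{B\setminus Z}(w',w)\ge c$ by (F2). Assume otherwise.

Travel diagonally inward from $w$ to the level $\delta=r/8$, follow that level, and travel diagonally outward to $w'$. Along this route choose $w_0=w,w_1,\dots,w_l=w'$ such that, with $\delta_i=\delta(w_i)$:

* $s\le\delta_i\le r/8$ and $|w_{i+1}-w_i|\le\delta_i/50$;
* each dyadic range of values of $\delta_i$ contains $O(1)$ indices.

Apply Lemma 3.3 to $u=G_{B\setminus Z}(\cdot,w)+\epsilon$, where $\epsilon>0$, on the squares $Q_i=Q(w_i,\delta_i/4)$. By (2), the doubled square has at most $240\kappa\delta_i/r\le(s/4)^{1/4}$ exceptional vertices. On nine tenths of $Q_i$, the function $\log u$ is thus within
$$C+C\sqrt{\kappa\delta_i/(rt)}$$
of a constant.

Consecutive squares share more than half of their vertices, so these good sets intersect. Since the doubled end squares contain no point of $Z$, (F2) gives $u\ge c$ on $Q_0$ and $u(w')\ge c\max_{Q_l}u$. Summing along the chain, where the square roots form geometric series, gives
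$$-\log u(w')\le C\log(r/s)+C\sqrt{\kappa/t}\le C\log t+Ct/K^2\le\tfrac1{10}\log r$$
for large $K$. This is the inequality that requires $t$ to be of order $k^{1/4}$. Letting $\epsilon\to0$ proves (5).

**Step V: Combining the cells.** Take the Schur complement of $H$ onto the skeleton. If a skeleton vertex $a$ borders a cell $B$, let $a_B$ be its unique neighbor in $B$. Eliminating $B$ subtracts $H_B^{-1}(a_B,b_B)$ from the $(a,b)$ entry. When $B\cap Z=\emptyset$, this quantity is positive.

The Schur complement therefore has the form $\Delta-N-E$. The matrix $N$ collects the adjacency matrix of the skeleton, the contributions of cells disjoint from $Z$, and the matrices $N_B$ of the other cells. The matrix $E$ collects the corresponding $E_B$. Since the skeleton is connected, $N$ is irreducible.

For each of the $p\le8k$ cells meeting $Z$, take the vector equal to $r^{-1/20}h(a_B)$ on its border and zero elsewhere. By (4) and (5), Lemma 3.4 applies with $\gamma=r^{-3/10}$, and $\pi p\gamma\le1/100$ for large $K$. The restriction of $v$ is a nonzero null vector of this positive semidefinite matrix. Its entries are thus nonzero and lie in a sector of angle $1/100$.

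In a cell disjoint from $Z$, each value of $v$ is a positive combination of border values, so the same conclusion holds there. Every remaining vertex is within $6r\le\exp(Ck^{1/4})$ of $Z$. Folding the torus back onto $\Gamma$ does not increase distances, which completes the proof. ∎

## 4. A Matching Construction

We now build the wall described in §1.2. All wrong edges will be off by $180^\circ$, so $H$ is real.

**Theorem 4.1.** *Let $0<\varepsilon\le1/10$, let $m_0(\varepsilon)\le m\le3L/4$, and let $P$ be an $m\times m$ corner block of $\Gamma$. There are a set $W$ with $|W|\le3\varepsilon m^2$ and an input with at most $C\varepsilon^{-1}\log^4m$ wrong edges for which the top eigenvalue is simple. Its eigenvector can be chosen negative on $P\setminus W$ and positive on $\Gamma\setminus(P\cup W)$.*

*Proof.* Choose coordinates with $\Gamma=\{m-L+1,\dots,m\}^2$ and $P=\{1,\dots,m\}^2$. We fix absolute constants $b$ and then $K$, and finally take $m$ large.

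**Step I: The wall.** Let $\rho_j=2^{-j}m$, and let $\rho_*=\rho_J$ lie in $[\log^2m,2\log^2m)$. Define $W$ as the union of the blocks
$$\{x:\rho_j/2<x_1\le\rho_j,\ |x_2|\le\varepsilon\rho_j\},\qquad0\le j\le J,$$
and their reflections in the diagonal. Summing their areas gives $|W|\le3\varepsilon m^2$. Put
$$O=\{x\in\Gamma:\min(x_1,x_2)<-m/4\},\qquad V=\Gamma\setminus(W\cup O).$$
The sets $W$ and $O$ are not adjacent, and $|V|\le2m^2$.

Let $p(x,y)$ be the probability that simple random walk on $\mathbb Z^2$ from $x$ hits $y$ before leaving $V$. We claim that, for an absolute constant $b_0$,
$$p(x,y)\ge m^{-b_0}\qquad(x,y\in V).\tag{6}$$
We have $p(x,y)\ge p(x,0)p(0,y)$. Symmetry of $G_V$ and (F1) give $p(0,y)\ge c\,p(y,0)/\log m$. It thus suffices to bound $p(x,0)$, and we may assume $x_1\ge x_2$.

If $x\notin P$, the rectangle
$$[-m/4,\max(x_1,0)]\times[-m/4,\max(x_2,-m/8)]$$
lies in $V$, contains $x$, and meets $[-m/4,0]^2\subset V$. Apply (F1) to these two rectangles.

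If $x\in P$, apply (F1) to
$$[x_1/2,x_1]\times[\min(x_2,x_1/2),x_1]\subset V,$$
which contains $x$ and a diagonal point $(j,j)$ with $j\le2m/3$. The squares $Q((i,i),i/2)$, for $1\le i\le2m/3$, lie in $V\setminus\{0\}$. So $O(\log m)$ applications of (F2) compare $p((j,j),0)$ with $p((1,1),0)\ge1/16$. This proves (6). Set $b=b_0+8$.

**Step II: The wrong edges.** Partition each block of scale $j$ into rectangles with sides in $[\ell_j,2\ell_j]$, where
$$\ell_j=\Big\lfloor\frac{\varepsilon\rho_j}{K\log^{3/2}m}\Big\rfloor\ge20 .$$
In each rectangle place one trap $z$, such that $Q(z,2)$ lies in the rectangle and contains no endpoint of an edge leaving $P$. Also set $\omega=-1$ on the *window*: the edges leaving $P$ whose endpoint $x\in P$ has $|x|\le\rho_*$.

Each of the $O(\log m)$ blocks contains $O(K^2\varepsilon^{-1}\log^3m)$ traps, and the window has $O(\log^2m)$ edges. This gives the required count. A test function supported in $[-m/4,0]^2$ shows that $\lambda\le C/m^2$.

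Now conjugate $H$ by the diagonal matrix that is $-1$ on $P$ and $1$ elsewhere, keeping the names $H$ and $v$. The negative edges become the trap edges and the set $\Sigma$ of edges leaving $P$ outside the window. All of them lie inside $W$. We must show that every nonzero real null vector has a strict constant sign on $V\cup O$.

Let $H^+$ be obtained from $H$ by making the edges of $\Sigma$ positive, with $\lambda$ unchanged.

**Step III: The wall hides $\Sigma$.** For $x\in W$, put $\mu(x)=\log m/(\varepsilon|x|)$. Summing (1) over the rectangles gives, for $T\in\{H_W,H_W^+\}$ and real $f$,
$$\langle f,Tf\rangle\ge\sum_x(cK^2\mu(x)^2-4\lambda)f(x)^2\ge\frac{cK^2}2\sum_x\mu(x)^2f(x)^2.\tag{7}$$
We use an exponential weight, following Combes and Thomas [4]. On $W$, define
$$\psi(x)=b\log m\cdot\max\Big\{0,\,1-\frac{4\operatorname{dist}(x,\Sigma)}{\varepsilon|x|}\Big\}.$$
Then $\psi=b\log m$ at the endpoints of $\Sigma$. If $\psi(x)>0$, then up to reflection $x_1>0.9\rho_*$ and $|x_2|<\varepsilon x_1/2$. Hence $\psi$ vanishes at all vertices adjacent to $V$.

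For adjacent $x,y\in W$, we have $|\psi(x)-\psi(y)|\le Cb\mu(x)\le1$, because $|x|\ge\frac12\log^2m$. Conjugation by $e^\psi$ multiplies each edge term of the real quadratic form by $\cosh(\psi(x)-\psi(y))$. If $K$ is large in terms of $b$, then (7) yields
$$\langle f,e^\psi Te^{-\psi}f\rangle\ge(cK^2/2-Cb^2)\sum_x\mu(x)^2f(x)^2\ge m^{-2}\|f\|^2 .$$
Thus $\|e^\psi T^{-1}e^{-\psi}\|\le m^2$. In particular, $|T^{-1}(x,y)|\le m^{2-b}$ when $x$ is an endpoint of $\Sigma$ and $y$ is adjacent to $V$. Since $|\Sigma|\le2m$, the resolvent identity gives
$$\big|H_W^{-1}(y,y')-(H_W^+)^{-1}(y,y')\big|\le Cm^{5-2b}\tag{8}$$
for all $y,y'\in W$ adjacent to $V$.

**Step IV: Traps absorb without changing signs.** We show that $(H_W^+)^{-1}(y,y')\ge0$ for these $y,y'$. The mechanism is the cancellation behind Aharonov–Bohm cages [23].

From $H_W^+$, eliminate every trap center $z$ and its four diagonal neighbors. These vertices are pairwise nonadjacent, none is adjacent to $V$, and each has diagonal entry $4(1-\lambda)$. Every negative edge has an eliminated endpoint.

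The only positive off-diagonal contributions to the Schur complement come from two-step paths through a center $z$ that join a horizontal neighbor of $z$ to a vertical one. Each equals $1/(4(1-\lambda))$. It is canceled exactly by the other two-step path between the same vertices, which passes through a diagonal neighbor of $z$.

The Schur complement is therefore positive definite with nonpositive off-diagonal entries. Its inverse is nonnegative and is a principal submatrix of $(H_W^+)^{-1}$, as required.

**Step V: The sign of the eigenvector.** The matrix $H_O\succeq0$ has nonpositive off-diagonal entries. If it were singular, it would have a nonzero null vector $f\ge0$. Extended by zero, $f$ would satisfy $\langle f,Hf\rangle=0$ and hence $Hf=0$. This fails at a vertex outside the support of $f$ and adjacent to it. So $H_O$ is positive definite and its inverse is nonnegative.

Eliminate $W$ and $O$ from $H$. By Step IV and (8), the result is
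$$\hat H=H_V-N-E,\qquad N(x,y)\ge0,\qquad|E(x,y)|\le Cm^{5-2b}.$$
Moreover, $0\preceq\hat H\preceq H_V\preceq8I$.

Let $v$ be a nonzero real null vector of $\hat H$, scaled so that $v(y)=\max|v|=1$ for some $y\in V$. Write $v=v_+-v_-$ for its positive and negative parts. Their supports are disjoint, so
$$\|\hat Hv_+\|^2\le8\langle v_+,\hat Hv_+\rangle=8\langle v_+,\hat Hv_-\rangle\le8\sum_{x,x'}|E(x,x')|\le Cm^{9-2b}.$$
It follows that, entrywise,
$$(4-A)_Vv_+\ge H_Vv_+=\hat Hv_++Nv_++Ev_+\ge-m^{5-b}.$$
Run the walk from $x\in V$ until it hits $y$ or leaves $V$. The expected duration is at most $Cm^2$. Optional stopping and (6) give
$$v_+(x)\ge m^{-b_0}-Cm^{7-b}>0 .$$
Thus $v>0$ on $V$. Its extension to $O$ is positive too, since each component of $O$ borders $V$. Finally, a real null space of dimension at least two would contain a nonzero vector vanishing at a point of $V$. The eigenvalue is therefore simple. ∎

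The two theorems determine the worst case up to the constant in the exponent.

**Corollary 4.2.** *For all $n,k\ge C$,*
$$\min\{e^{ck^{1/4}},\,n/3\}\le M(n,k)\le e^{Ck^{1/4}}.$$
*For each fixed $0<\alpha<1/2$, the least number of wrong edges that can misorient $\alpha n$ pieces is $\Theta(\log^4n)$.*

*Proof.* The exceptional set in Theorem 3.1 has at most $e^{Ck^{1/4}}$ vertices, after enlarging $C$. If this number is at most $n/10$, apply Lemma 2.1. Otherwise $M(n,k)\le n$ gives the upper bound with a larger $C$.

Opposite nonzero entries never round to the same element, whatever the global phase. So for $m\le L/\sqrt2$, the input of Theorem 4.1 misorients at least $(1-3\varepsilon)m^2$ pieces. For the lower bound, take $\varepsilon=1/100$ and $m=\lfloor\min\{e^{ck^{1/4}},L/\sqrt2\}\rfloor$. For the last assertion, take $m=\lfloor L/\sqrt2\rfloor$ and $\varepsilon$ small in terms of $\alpha$, and combine with the upper bound. ∎

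For comparison, a minimizer of $\mathcal E_\omega$ over $\mathbb Z_4^n$ has energy at most $4k$, so it violates at most $2k$ measurements. It is then nonconstant across at most $3k$ edges, and the isoperimetric inequality bounds its error by $O(k^2)$. The spectral relaxation thus lowers the breakdown number from order $\sqrt n$ to order $\log^4n$.

## 5. False Edges between Non-Neighboring Pieces

When the pieces are also shuffled (a type 2 puzzle), the estimated graph may join distant pieces. Such edges bypass the planar estimate (F3), and three powers of the logarithm are lost.

**Proposition 5.1.** *Consider graphs of maximum degree at most $8$ obtained by adding edges of unit weight to $\Gamma$. If at most $k\ge1$ edges are added or wrong, the GCL algorithm misorients at most $Ckn/\log n$ pieces. For large even $L$, adding $C\log n$ edges to a correct input can misorient half of the pieces.*

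*Proof.* For the first assertion, we may assume that $\alpha=k/\log n$ is below a small constant, so that $n$ is large. Let $Z$ be the set of endpoints of added or wrong edges. The test function $\min_{z\in Z}\chi_{z,L}$ gives $\lambda\le C\alpha/n$. Normalize $\|v\|^2=n$. Then $\mathcal E_\omega(v)\le C\alpha$, and (F1) applied to $|v|$ gives $\max|v|^2\le C\log n$.

The at most $4kL$ vertices in rows or columns meeting $Z$ therefore carry $o(n)$ of $\|v\|^2$. Join two independent uniform remaining vertices $X,Y$ by a row and a column. Cauchy–Schwarz gives $\mathbb E|v(X)-v(Y)|^2\le C\alpha$, and so $|\mathbb Ev(X)|\ge1/2$. Chebyshev's inequality and Lemma 2.1 bound the error by $C\alpha n+4kL\le C'\alpha n$.

For the second assertion, let $x\mapsto x^*$ be the left–right reflection. Partition the left half into $\Theta(k)$ rectangles with sides of order $L/\sqrt k$. For a central vertex $z$ of each, add the edge $\{z,z^*\}$ with $\omega=-1$. The eigenproblem splits into even and odd functions.

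For even $f$, each new edge contributes $4|f(z)|^2$. As in (1), the Rayleigh quotient is then at least $ck/(n\log n)$. For odd $f$, the new edges contribute no energy, and a linear function has quotient at most $C/n$. When $k$ is a large multiple of $\log n$, every top eigenvector is therefore odd. On the left half, the odd problem is irreducible with nonpositive off-diagonal entries. By the Perron–Frobenius theorem, $v$ has one strict sign there and the opposite sign on the right half. ∎

## 6. Conclusion

On the puzzle grid, $k$ wrong rotations can misorient $\exp(\Theta(k^{1/4}))$ pieces, until this number reaches the size of the puzzle. Rounding the GCL eigenvector remains accurate well after the eigenvector itself may have lost its correlation with the truth. It is nevertheless far less robust than exact least squares.

The results are asymptotic, and we have not optimized the constants. They concern unit weights. Our traps create inconsistent 4-loops, which the type 2 pipeline of [8] would downweight, and we have not analyzed that reweighting. The robustness proof uses planarity through (F3), and it uses scalar phases through the positivity of the weights in Lemma 3.2. It therefore leaves open the corresponding laws for three-dimensional puzzles and for two-sided pieces.
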